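# The Size and Convexity of Empirical Likelihood Confidence Regions in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Work on empirical likelihood with a growing number $p$ of regressors has concentrated on the coverage probability of the confidence region. We ask what the region looks like. We assume $\log n\ll p\ll n$, a critical value asymptotic to $p$, and i.i.d. errors with a finite moment of order greater than four. The design is either random with independent sub-Gaussian components up to a linear map, or fixed and subject to a restricted isometry condition. First, we find the exact asymptotic inner and outer radii of the region relative to the Wald ellipsoid. For normal errors the two sets separate at $p=\{n/(2\log n)\}^{1/2}$, and for $p\gg n^{1/2}$ the outer radius is larger by the factor $\{\frac12\log(n/p)\}^{1/2}$. For bounded errors and $p\gg n^{1/2}$, they agree to first order if and only if the errors never exceed two standard deviations. Second, we show that convexity has a sharp threshold. With probability tending to one, the region is convex if $\limsup p^2/n<2$ and the errors have a finite moment of order greater than six. It is not convex if $\liminf p^2/n>2$ and the absolute error has full support.

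**Key words and phrases:** Confidence region; Convexity; Empirical likelihood; High-dimensional data; Phase transition.

## 1 Introduction

Empirical likelihood (EL) was introduced by Owen (1988, 1990) and extended to linear models by Owen (1991). One of its attractions is that the data determine the shape of the confidence region. In fixed dimension the region is an ellipsoid to first order, and Hall (1990) described the next-order correction. For a mean it is always convex (Hall and La Scala, 1990). For regression coefficients the constraint is bilinear in the weights and the parameter, so convexity is not guaranteed.

When $p$ grows with $n$, attention has gone to the law of the EL ratio at the true parameter. Hjort et al. (2009), Chen et al. (2009) and Liu et al. (2013) proved asymptotic normality under conditions requiring at least $p=o(n^{1/2})$. Guo, Zou and Wang (2013) treated regression with random and fixed designs, and compared calibrations of the resulting regions by their coverage. Shen and Xu (2026) recently reached $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian estimating functions. None of these results describes the set that is reported once a critical value has been chosen. Kim and Zhou (2019) compare sizes and shapes of EL regions, but in fixed dimension.

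The regression region consists of the weighted least squares fits whose weights lie in a divergence ball. This connects our question with worst-case reweighting (Duchi et al., 2021), and with the sensitivity of least squares to deleting observations (Broderick et al., 2020; Rubinstein and Hopkins, 2024; Azar et al., 2025). Here, however, the extreme fits come from making a few weights very large.

In this paper we determine the radii of the region of Guo et al. (2013) for all $\log n\ll p\ll n$, under the conditions listed below, and we locate the dimension at which it ceases to be convex. To our knowledge neither question has been studied before. The answers show that the order $n^{1/2}$, which is no longer a barrier for calibration, is a real barrier for the geometry of the region.

The paper is organized as follows. Section 2 gives the results for random designs. Section 3 extends them to fixed designs and states the propositions behind them. Section 4 contains a finite-sample bound and some numerical values, and Section 5 is a discussion. Proofs are in the Appendix.

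## 2 EL regions in the linear model with random design

Let $Y_i=x_i^\top\beta_0+\epsilon_i$, $1\le i\le n$, with $\beta_0\in\mathbb R^p$. The errors are i.i.d. from a fixed law with mean zero and variance $\sigma^2>0$. The EL ratio function is
$$l_n(\beta)=\inf\Big\{-2\sum_i\log(n\omega_i):\ \omega_i>0,\ \sum_i\omega_i=1,\ \sum_i\omega_ix_i(Y_i-x_i^\top\beta)=0\Big\},$$
and the confidence region is $\mathcal C_n=\{\beta:l_n(\beta)\le c_n\}$.

Let $X$ be the $n\times p$ design matrix and $\hat\beta$ the least squares estimator. We compare $\mathcal C_n$ with the dilated Wald ellipsoids
$$\mathcal E_n(\rho)=\{\beta:\|X(\beta-\hat\beta)\|^2\le\rho^2\sigma^2c_n\}$$
through the inner and outer radii
$$R_n^-=\max\{\rho:\mathcal E_n(\rho)\subseteq\mathcal C_n\},\qquad R_n^+=\min\{\rho:\mathcal C_n\subseteq\mathcal E_n(\rho)\}.$$
Projecting $\mathcal C_n$ gives simultaneous confidence limits for all linear functions of $\beta$. The number $R_n^+$ is the largest ratio of such a margin of error to its Scheffé counterpart.

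We use the following conditions.

**Condition 1.** $\mathrm E|\epsilon_1|^q<\infty$ for some $q>4$.

**Condition 2.** $p/\log n\to\infty$, $p/n\to0$, and $c_n/p\to1$ in probability.

**Condition 3.** $x_i=\Gamma\xi_i$, where $\Gamma$ is a nonsingular $p\times p$ matrix. The $\xi_{ij}$ are independent of each other and of the errors, with mean zero, variance one and uniformly bounded sub-Gaussian norms.

Condition 2 covers the chi-squared and normal calibrations, and any correction of them by $o_p(p)$. Condition 3 covers centred normal designs with any nonsingular covariance.

Put $\tau=p^2/n$, and define
$$f(a,y)=\begin{cases}y^2,& y(a-y)\le1,\\[1mm] \dfrac{2y(a-y)-1}{(a-y)^2},& y(a-y)>1,\end{cases}$$
$$\rho_n^2=\frac1\tau\max\Big\{\sum_{i=1}^ny_i^2:\ \sum_{i=1}^nf(\epsilon_i/\sigma,y_i)\le\tau\Big\}.\tag{2.1}$$
Informally, $(n/p)f(a,y)$ is the price in $l_n$ of moving the fit by $y\sigma$ at a design point whose error is $a\sigma$. The usual quadratic approximation retains only the first branch of $f$.

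**Theorem 1.** *Under Conditions 1–3, $R_n^-\to1$ and $R_n^+/\rho_n\to1$ in probability.*

The maximum in (2.1) can be evaluated on both sides of $p=n^{1/2}$.

**Corollary 1.** *Assume Conditions 1–3 and $p=o(n^{1/2})$. Then*
$$R_n^+=\frac{\gamma_n+\gamma_n^{-1}}2\{1+o_p(1)\},\qquad \gamma_n=\max\Big\{1,\ \frac{p\max_i|\epsilon_i|}{\sigma n^{1/2}}\Big\}.$$

For normal errors and $p\sim\gamma\{n/(2\log n)\}^{1/2}$, the limit of $R_n^+$ is therefore $1$ when $\gamma\le1$, and $(\gamma+\gamma^{-1})/2$ when $\gamma>1$. For $t_\nu$ errors with $\nu>4$, Corollary 1 gives $R_n^+\to1$ exactly when $p=o(n^{1/2-1/\nu})$. This has the same form as the restriction $p=o(n^{(q-2)/(2q)})$ that Guo et al. (2013) use to justify their Taylor expansion for fixed designs.

**Corollary 2.** *Assume Conditions 1–3 and $p/n^{1/2}\to\infty$. The following hold in probability.*

*(i) If $\bar a=\operatorname{ess\,sup}|\epsilon_1|/\sigma<\infty$, then*
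$$R_n^+\to\begin{cases}1,&\bar a\le2,\\ \bar a^2/\{8(\bar a^2-2)\}^{1/2},&\bar a>2.\end{cases}$$

*(ii) If the errors are normal, then $(R_n^+)^2/\log(n/p)\to1/2$.*

*(iii) If $\mathrm P(|\epsilon_1|>x)\asymp x^{-\nu}$ as $x\to\infty$, with $\nu>4$, then $R_n^+$ has exact order $(n/p)^{2/\nu}$.*

Bounded errors and Condition 3 give sub-Gaussian estimating functions. Take $\bar a>2$, identically distributed $x_i$, and $n^{1/2}\ll p\ll(n/\log n)^{2/3}$. Then the standard calibration is correct by Shen and Xu (2026), although the region is not close to any dilate of the Wald ellipsoid.

We turn to convexity.

**Theorem 2.** *Assume Conditions 1–3.*

*(i) If $q>6$ and $\limsup p^2/n<2$, then $\mathrm P(\mathcal C_n\text{ is convex})\to1$.*

*(ii) If $|\epsilon_1|$ has support $[0,\infty)$ and $\liminf p^2/n>2$, then $\mathrm P(\mathcal C_n\text{ is convex})\to0$.*

Thus the threshold is $p=(2n)^{1/2}$ for normal errors, for centred chi-squared errors, and for $t_\nu$ errors with $\nu>6$. Part (i) concerns exact convexity of the sample region. It includes dimensions for which $R_n^+\to\infty$, so it cannot be obtained by comparison with a quadratic form.

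## 3 EL regions for the linear model with fixed design

From here on we rescale so that $\sigma=1$. Let $h=p/n$, so that $\tau=hp=nh^2$. Let $H=(h_{ij})$ be the hat matrix, $V$ its range, and $\hat\epsilon=\epsilon-H\epsilon$ the vector of residuals. We write $y_S$ and $H_{SS}$ for subvectors and principal submatrices, and $\circ$ for the componentwise product. The norm $\|\cdot\|$ is the Euclidean or operator norm. Put $\kappa(k)=p^{-1}k\log(en/k)$.

**Condition 3′.** $X$ has rank $p$, and for a constant $K_0$ and every nonempty $S\subseteq\{1,\dots,n\}$,
$$\|h^{-1}H_{SS}-I\|\le K_0\{h^{1/2}+\kappa(|S|)^{1/2}+\kappa(|S|)\}.$$

This is a restricted isometry condition, in the sense of Candès and Tao (2005), on the standardized design points.

**Proposition 1.** *Under Conditions 2 and 3, there is a $K_0$ for which Condition 3′ holds with probability tending to one.*

Put $v=X(\beta-\hat\beta)$, $\phi(u)=2\{u-\log(1+u)\}$ and $\Phi(u)=\sum_i\phi(u_i)$. The estimating equation is unchanged when all weights are multiplied by a constant, and $\Phi$ is smallest along such a ray when the weights $1+u_i$ sum to $n$. Hence
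$$l_n(\beta)=\inf\big\{\Phi(u):u\in(-1,\infty)^n,\ v=H\{u\circ(\hat\epsilon-v)\}\big\}.\tag{3.1}$$
For each $u$, the equation in (3.1) has a unique solution $v(u)\in V$. It is given by least squares with weights $1+u_i$, and is continuous in $u$. We identify $\mathcal C_n$ with $\{v(u):\Phi(u)\le c_n\}$, which is compact and connected.

Let $\delta=h^{1/50}$, and call an index set $A$ *small* if $|A|\le3p\delta+1$. Given $A$ and $y\in V$, let $y^\perp$ be the component of $y$ orthogonal to the columns of $H$ indexed by $A$.

Let $t\in[0,\infty)^n$ and $b\in V$. We say that $(t,b)$ *describes* $v$ if, for every small $A$ containing the support of $t$,
$$h^{1/2}\|v^\perp-b^\perp\|+\|v_A-\psi_A\|=o(\tau^{1/2}+h^{1/2}\|v\|),\qquad \psi_i=\frac{t_i\epsilon_i+b_i}{1+t_i}.\tag{3.2}$$
Here $t$ records a few very large weights and $b$ the combined effect of all the others. The next two propositions assume Conditions 1, 2 and 3′. They hold on events of probability tending to one, with remainders uniform in $u,t,b$ and $A$.

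**Proposition 2.** *Let $\Phi(u)\le2p$, and put $t_i=hu_i1\{u_i>1/\delta\}$. Then $t$ has at most $2p\delta$ nonzero entries, and there is a $b\in V$ such that $(t,b)$ describes $v(u)$ and*
$$h\|b\|^2+2\sum_it_i\le h\Phi(u)+o(\tau).$$

**Proposition 3.** *Suppose that every nonzero $t_i$ exceeds $h/\delta$, and that $h\|b\|^2+2\sum_it_i\le3\tau/2$. Then there is a $u$, depending continuously on $b$, such that $(t,b)$ describes $v(u)$ and*
$$h\Phi(u)\le h\|b\|^2+2\sum_it_i+o(\tau).$$

These propositions lead to the following conclusion.

**Theorem 3.** *Theorems 1 and 2 and Corollaries 1 and 2 hold for fixed designs, with Condition 3′ in place of Condition 3.*

**Remarks.** (1) The proof is uniform over designs with a given $K_0$. The results of Section 2 therefore follow from Theorem 3 and Proposition 1 by conditioning on $X$. (2) In Guo et al. (2013), the limiting variance of $l_n(\beta_0)$ takes different forms for fixed and random designs. No such distinction appears in the radii or in the convexity threshold.

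## 4 Numerical illustration

We report no simulation. The numbers below are evaluations of explicit formulas.

The mechanism is already visible in finite samples. Take any full-rank design, put $u_i=c_n/2$ for one index $i$, and set the other coordinates of $u$ to zero. Then $\Phi(u)\le c_n$. The familiar case-weight formula (Belsley et al., 1980) shows that $v(u)$ is the $i$th column of $H$ multiplied by $u_i\hat\epsilon_i/(1+u_ih_{ii})$. Consequently
$$R_n^+\ge\max_i\frac{|\hat\epsilon_i|\,(c_nh_{ii})^{1/2}}{2+c_nh_{ii}}.\tag{4.1}$$
For example, a residual of five standard deviations at a point with $c_nh_{ii}=2$ forces $R_n^+>1.76$. Table 1 gives the limit in Corollary 2(i).

**Table 1.** Limit of $R_n^+$ for bounded errors when $n^{1/2}\ll p\ll n$.

| $\bar a$ | $\sqrt3$ (uniform) | 2 | $\sqrt6$ (triangular) | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Limit | 1 | 1 | 1.06 | 1.20 | 1.51 | 1.84 |

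Under Conditions 2 and 3′ with $p\asymp n^{1/2}$, we have $\max_i|(H\epsilon)_i|=O_p(1)$. So (4.1) gives $R_n^+\to\infty$ for every unbounded error law with finite variance. If $\mathrm P(|\epsilon_1|>x)\asymp x^{-\nu}$ with $2<\nu<4$, the radius of $\mathcal C_n$ in the norm $n^{-1/2}\|X\cdot\|$ is at least of order $n^{1/\nu-1/4}$. It then diverges, although $\hat\beta$ is consistent in that norm.

The threshold in Theorem 2 lies within the range of published experiments. In the nine random-design settings of Guo et al. (2013), $p^2/n$ runs from 2.2 to 9.2.

## 5 Discussion

We have shown that a few large weights can make the EL region long and nonconvex. The long parts contribute no coverage. Indeed, $\|X(\beta_0-\hat\beta)\|^2/p\to1$ in probability, so intersecting $\mathcal C_n$ with $\mathcal E_n(1+\eta)$ changes its coverage by $o(1)$ for each fixed $\eta>0$. Under our assumptions, this is a simple way to shorten the widest simultaneous intervals. On the other hand, first-order radii do not determine coverage, and our results do not replace a calibration theorem.

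Several cases are not covered: designs with substantially unequal leverages, heteroscedastic errors, and $p$ proportional to $n$. We also do not know whether Theorem 2(i) holds for $4<q\le6$, or what happens when $p^2/n\to2$.

## Appendix: Proofs

We write $C$ for constants that do not depend on $n$, and take $n$ large. Except in the proof of Proposition 1, Conditions 1, 2 and 3′ are in force. Put
$$L=\log(1/h),\qquad M=h^{-1/5},\qquad B=\{i:|\epsilon_i|>M\},\qquad\bar\epsilon_i=\epsilon_i1\{i\notin B\}.$$

We first record some consequences of Condition 3′. It gives $h_{ii}=h\{1+o(1)\}$ and
$$\|H_{SS}\|\le C\{h+(|S|/n)\log(en/|S|)\}.\tag{A1}$$
In particular, $\|H_{SS}\|\le Ch^\gamma L$ whenever $|S|\le Cnh^\gamma$ with $0<\gamma\le1$. For $y\in V$ and $x$ supported on $S$,
$$\|y_S\|^2\le\|H_{SS}\|\|y\|^2,\quad \|Hx\|^2\le\|H_{SS}\|\|x\|^2,\quad\|H(x\circ y)\|\le\|x\|_\infty\|H_{SS}\|\|y\|.$$
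Thus the $k$th largest $y_i^2$ is at most $C\{h/k+n^{-1}\log(en/k)\}\|y\|^2$. Squaring and summing over $k$ gives
$$\|y\|_4^2\le C(h+n^{-1/2})\|y\|^2,\qquad y\in V.\tag{A2}$$

For small $A$ we have $\kappa(|A|)\le\kappa(3p\delta)+\kappa(1)\to0$, so $\|h^{-1}H_{AA}-I\|=o(1)$. Since $y^\perp$ vanishes on $A$ and $\|y-y^\perp\|^2=y_A^\top H_{AA}^{-1}y_A$,
$$h\|y\|^2=h\|y^\perp\|^2+\{1+o(1)\}\|y_A\|^2,\qquad y\in V.\tag{A3}$$
The components $y_A$ and $y^\perp$ can be prescribed independently of each other.

**Lemma 1.** *On events of probability tending to one,*
$$\sum_i|\epsilon_i|^q\le Cn,\qquad\|H\epsilon\|^2\le2p,\qquad\|H\epsilon\|_q^q=o(\tau),$$
*and, uniformly over $y\in V$,*
$$\sum_i\bar\epsilon_i^2y_i^2=\{1+o(1)\}\|y\|^2.\tag{A4}$$

*Proof.* The first claim is the law of large numbers. The second holds because $\|H\epsilon\|^2$ has mean $p$ and variance $O(p)$. The Marcinkiewicz–Zygmund inequality gives $\mathrm E|(H\epsilon)_i|^q\le Ch_{ii}^{q/2}$. Since $nh^{q/2}=o(\tau)$, the third claim follows from Markov's inequality.

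For (A4), fix a unit vector $y\in V$ and consider $\sum_i(\bar\epsilon_i^2-\mathrm E\bar\epsilon_1^2)y_i^2$. At most $nh^{1/2}$ indices have $y_i^2>h^{-1/2}/n$. By (A1) they contribute at most $CM^2h^{1/2}L=o(1)$.

The other terms are independent and centred. They are bounded by $h^{-9/10}/n$ and have total variance at most $Ch^{-1/2}/n$. By Bernstein's inequality, their sum exceeds a fixed $\eta>0$ in absolute value with probability at most $2\exp(-c_\eta ph^{-1/10})$, where $c_\eta>0$.

Take a union bound over a $1/4$-net of the unit sphere of $V$ with at most $9^p$ points. The norm of a quadratic form is at most twice its maximum absolute value on this net. As $\mathrm E\bar\epsilon_1^2\to1$, (A4) follows. ∎

From now on we work on these events, intersected with $\{c_n=p+o(p)\}$. Note that $|B|\le Cnh^{4/5}$.

**Lemma 2.** *Let $\Lambda(s)=1$ for $s\le1$, and $\Lambda(s)=s^2/(2s-1)$ for $s>1$.*

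*(i) $f(a,y)=\min\{2t+s^2:t\ge0,\ s\in\mathbb R,\ y=(ta+s)/(1+t)\}$.*

*(ii) $y^2=\Lambda\{y(a-y)\}f(a,y)\le\Lambda(a^2/4)f(a,y)$, and $y^2\le f(a,y)+a^2$.*

*(iii) For uniformly bounded $a_i$,*
$$\Big|\sum_if(a_i,y_i)-\sum_if(a_i,y_i')\Big|\le C(\|y\|+\|y'\|)\|y-y'\|.$$

*Proof.* Put $d=a-y$. In (i) we minimize $2t+(y-td)^2$. The minimizer is $t=0$ if $yd\le1$, and $t=(yd-1)/d^2$ otherwise.

Part (ii) holds because $\Lambda$ is nondecreasing, $yd\le a^2/4$, and $yd>1$ forces $|y|<|a|$.

For (iii), write $f=y^2-g^2$, where $g=(|y|-1/|d|)1\{yd>1\}$. The function $g$ is continuous, $0\le g\le|y|$, and $|d|>1/|a|$ wherever $g>0$. So $g$ is Lipschitz in $y$ with constant $1+a^2$. ∎

### Proof of Proposition 1

We use Theorem 4.6.1 of Vershynin (2018). Let $Z$ be an $m\times k$ matrix with independent, centred, isotropic rows of bounded sub-Gaussian norm. Then $\|m^{-1}Z^\top Z-I\|\le C(\theta+\theta^2)$ with probability at least $1-2e^{-s^2}$, where $\theta=(k^{1/2}+s)/m^{1/2}$.

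Apply this to $\Xi=(\xi_{ij})$ with $s^2=p$. Apply it also to the transpose of each submatrix $\Xi_S$ of $k$ rows, with $s^2=2k\log(en/k)$. The total failure probability is at most $2e^{-p}+2\sum_{k\le n}\{k/(en)\}^k\to0$.

Outside the failure event, $H_{SS}=\Xi_S(\Xi^\top\Xi)^{-1}\Xi_S^\top$ lies between $(1\pm Ch^{1/2})n^{-1}\Xi_S\Xi_S^\top$. Also, $\|p^{-1}\Xi_S\Xi_S^\top-I\|\le C\{\kappa(|S|)^{1/2}+\kappa(|S|)\}$. Together these give Condition 3′. ∎

### Proof of Proposition 2

Put
$$J=\{i:|u_i|>\delta\},\qquad S=\{i:u_i>1/\delta\},\qquad T=(J\cup B)\setminus S.$$
From $\Phi(u)\le2p$ we get $|J|\le Cp/\delta^2=Cnh^{24/25}$ and $|S|\le2p\delta$. Hence $|T|\le Cnh^{4/5}$, and $\sum_T\epsilon_i^2\le C(n|T|)^{1/2}\le Cnh^{2/5}$.

Split $u=u^S+u^T+u^0$ according to $S$, $T$ and the remaining indices. Define $b=H(u^0\circ\bar\epsilon)$. By (A4) and the Cauchy–Schwarz inequality, $\|b\|\le\{1+o(1)\}\|u^0\|$. Moreover, $\phi(u_i)=\{1+o(1)\}u_i^2$ off $J$, and $\phi(u_i)=\{2+o(1)\}u_i$ on $S$. This proves the inequality in the proposition.

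With $v=v(u)$, equation (3.1) becomes
$$v=H\{u^S\circ(\hat\epsilon-v)\}+b+\chi,\qquad \chi=H(u^T\circ\epsilon)-H\{(u^T+u^0)\circ(H\epsilon+v)\}.\tag{A5}$$
Since $\|u^T\|_\infty\le1/\delta$, (A1) gives
$$\|H(u^T\circ\epsilon)\|^2\le C\delta^{-2}h^{4/5}L\cdot nh^{2/5}=o(p).$$
The second term of $\chi$ has norm at most $(C\delta^{-1}h^{4/5}L+\delta)\|H\epsilon+v\|$. Therefore $\|\chi\|=o(p^{1/2}+\|v\|)$.

Let $A\supseteq S$ be small. By (A5), $v^\perp-b^\perp=\chi^\perp$, which handles the first term of (3.2). Next restrict (A5) to $A$, and multiply by $hH_{AA}^{-1}=I+o(1)$. Using (A3), we obtain
$$(1+t_i)v_i=t_i\hat\epsilon_i+b_i+\zeta_i\quad(i\in A),\qquad\|\zeta\|=o(\tau^{1/2}+h^{1/2}\|v\|).$$

It remains to replace $\hat\epsilon_i$ by $\epsilon_i$. The numbers $\pi_i=t_i/(1+t_i)$ lie in $[0,1]$ and sum to at most $C\tau$. By Hölder's inequality and Lemma 1,
$$\sum_i\pi_i^2(H\epsilon)_i^2\le(C\tau)^{1-2/q}\|H\epsilon\|_q^2=o(\tau).$$
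This proves (3.2). ∎

### Proof of Proposition 3

Let $S$ be the support of $t$. On $S$, put $u_i=t_i/h$. Elsewhere, let $u_i$ be $\bar\epsilon_ib_i$ truncated to $[-\delta,\delta]$. The bound on $\Phi(u)$ follows from (A4) and from $\phi(u_i)\le2u_i$ on $S$.

In particular $\Phi(u)\le2p$. The proof of Proposition 2 shows that $v(u)$ is described by $(t,b')$, where
$$b'=H(\bar\epsilon\circ\bar\epsilon\circ b)-H(x\circ b).$$
Here $0\le x_i\le M^2$, and $x$ is supported on $S\cup\{i:|\bar\epsilon_ib_i|>\delta\}$, a set of size at most $Cp/\delta^2$.

By (A4), the first term differs from $b$ by $o(\|b\|)$. By (A1), the second has norm at most $CM^2h^{24/25}L\|b\|=o(\|b\|)$. Hence $b'$ may be replaced by $b$ in (3.2). ∎

### Proof of Theorem 3: the radii

Define
$$\Psi(z)=\max\Big\{\sum_i\Big(\frac{t_i|\epsilon_i|+s_i}{1+t_i}\Big)^2:\ t_i,s_i\ge0,\ \sum_i(2t_i+s_i^2)\le z\Big\}.$$
By Lemma 2(i), $\Psi(\tau)=\tau\rho_n^2$. Clearly $\Psi$ is nondecreasing and $\Psi(z)\ge z$. Dividing $t$ and $s$ by $\gamma\ge1$ shows that $\Psi(\gamma z)\le\gamma^2\Psi(z)$.

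*Upper bound for $R_n^+$.* Let $v\in\mathcal C_n$, and apply Proposition 2 with $A$ equal to the support of $t$. Put $s_i=|b_i|$ on $A$, put $s_j=h^{1/2}\|b^\perp\|$ at one index outside $A$, and let $s$ vanish elsewhere. By (A3), $\sum_i(2t_i+s_i^2)\le\tau+o(\tau)$. Then (3.2) and (A3) give
$$h^{1/2}\|v\|\le\{1+o(1)\}\Psi(\tau)^{1/2}+o(h^{1/2}\|v\|).$$
Hence $R_n^+\le\{1+o(1)\}\rho_n$.

*Lower bound for $R_n^+$.* Fix $\eta\in(0,1)$, and let $(t,s)$ attain $\Psi\{(1-\eta)\tau\}$. The set $A=\{i:t_i>h/\delta\}$ has at most $p\delta/2$ elements. By the Cauchy–Schwarz inequality,
$$\sum_{i\notin A}t_i^2\epsilon_i^2\le\{(h/\delta)^3\tau\}^{1/2}(Cn)^{1/2}=C\tau(h/\delta^3)^{1/2}=o(\tau).$$
Thus setting $t_i=0$ off $A$ lowers the square root of the objective by at most $o(\tau^{1/2})$.

Choose $b\in V$ with $b_i=\operatorname{sgn}(\epsilon_i)s_i$ on $A$, where $\operatorname{sgn}0=1$, and with $h\|b^\perp\|^2=\sum_{i\notin A}s_i^2$. This is possible since $|A|<p$. Proposition 3 gives a point $v\in\mathcal C_n$ such that
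$$h^{1/2}\|v\|\ge\{1-o(1)\}\Psi\{(1-\eta)\tau\}^{1/2}\ge\{1-\eta-o(1)\}\Psi(\tau)^{1/2}.$$
Now let $\eta$ decrease to zero.

*The inner radius.* Apply Proposition 3 with $t=0$ and $A=\emptyset$. It gives a continuous map $F$ from the ball $\{b\in V:\|b\|^2\le(1-\eta)p\}$ into $\mathcal C_n$, with $\|F(b)-b\|=o(p^{1/2})$ uniformly. If $\|y\|^2\le(1-2\eta)p$, then $b\mapsto y+b-F(b)$ maps the ball into itself. By Brouwer's theorem, $y$ is in the range of $F$. So $R_n^-\ge1-o(1)$.

Conversely, let $v\in\mathcal C_n$ be a multiple of the first column of $H$ whose entry $v_1$ has sign opposite to $\epsilon_1$. Then $h\|v\|^2=\{1+o(1)\}v_1^2$. Apply Proposition 2 with $1\in A$. The term $t_1\epsilon_1$ in $\psi_1$ has sign opposite to $v_1$, so
$$|v_1|\le|b_1|+o(\tau^{1/2}+|v_1|).$$
Since $b_1^2\le h_{11}\|b\|^2\le\tau+o(\tau)$, we obtain $R_n^-\le1+o(1)$. ∎

### Proof of Theorem 3: the corollaries

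Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the ordered absolute errors.

Suppose that $\tau\to0$. Then every denominator in $\Psi(\tau)$ is $1+o(1)$. The norm of the vector of numerators is at most $a_{(1)}\sum_it_i+\|s\|$, with equality when only the coordinate of $a_{(1)}$ is used. Hence
$$\Psi(\tau)^{1/2}=\{1+o(1)\}\max_{0\le s\le\tau^{1/2}}\{a_{(1)}(\tau-s^2)/2+s\}.$$
The maximizer is $\min(1/a_{(1)},\tau^{1/2})$, which gives Corollary 1.

Now suppose that $\tau\to\infty$, and let $k=\lfloor\tau/2\rfloor$. For every $a>0$,
$$\frac{k\,a_{(k)}^2}{4\tau}\le\rho_n^2\le\Lambda(a^2/4)+\frac1\tau\sum_i\epsilon_i^21\{|\epsilon_i|>a\}.\tag{A6}$$
For the lower bound, take $s=0$ and put $t_i=1$ at the $k$ largest absolute errors. The upper bound is Lemma 2(ii).

In case (i), the choice $a=\bar a$ gives $\rho_n^2\le\Lambda(\bar a^2/4)$. This settles $\bar a\le2$. If $\bar a-\eta>2$, a number of order $n$ of the errors exceed $\bar a-\eta$ in absolute value, whereas $\tau=o(n)$. Put $y_i=\epsilon_i/2$ at as many of them as the constraint in (2.1) allows. Each uses less than 2 of the budget $\tau$, so $\rho_n^2\ge(1-2/\tau)\Lambda\{(\bar a-\eta)^2/4\}$. This proves (i).

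In case (ii), take $a^2=4L$. The last term in (A6) has expectation $O(a)$. Since $k\to\infty$ and $k/n\sim h^2/2$, we have $a_{(k)}/a\to1$ in probability. Both sides of (A6) are therefore $\{1+o_p(1)\}L/2$.

In case (iii), take $a=h^{-2/\nu}$. The last term has expectation $O(a^2)$, and $a_{(k)}$ has exact order $a$ in probability. ∎

### Proof of Theorem 3: convexity

Assume $q>6$ and $\limsup\tau<2$. Put $D=n^{1/q}$. As $p\le2n^{1/2}$, (A2) gives $\|y\|_4^2\le Cn^{-1/2}\|y\|^2$ on $V$. We show that the Hessian of $l_n$ is positive definite at every $v\in\mathcal C_n$. All estimates are uniform in $v$.

*Step 1: the residuals.* Let $u$ attain (3.1), and put
$$w_i=1+u_i,\qquad J=\{i:|u_i|>\delta\},\qquad r=\hat\epsilon-v=\epsilon-(H\epsilon+v).$$
Since $\max_i|\epsilon_i|\le CD$, we have $\Psi(\tau)\le C\tau D^2$. The radius bound then gives $\|v\|^2\le CpD^2$. Hence $\|H\epsilon+v\|_4\le CD$ and $\|r\|_q\le CD$.

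For $z\in V$ and any index set $S$, Hölder's inequality yields
$$\sum_Sr_i^2z_i^2\le C(|S|/n)^{1/2-2/q}\|z\|^2,\qquad\sum_i(H\epsilon+v)_i^2z_i^2\le CD^2n^{-1/2}\|z\|^2.$$
Both $B$ and $J$ have size $o(n)$. Combining these bounds with (A4), we get
$$\sum_ir_i^2z_i^2=\{1+o(1)\}\|z\|^2,\qquad\sum_Jr_i^2z_i^2=o(\|z\|^2).\tag{A7}$$

*Step 2: the Hessian.* The Lagrange conditions give $w_i=(1-\lambda_ir_i)^{-1}$ for some $\lambda\in V$. This $\lambda$ maximizes $2\sum_i\log(1-\lambda_ir_i)$ over $V$, and the maximum is $l_n$. By (A7) the maximum is nondegenerate, so $l_n$ is smooth near $v$. Differentiating twice along $y\in V$ gives
$$\tfrac12\nabla^2l_n[y,y]=\max_{z\in V}\sum_i\big\{2w_iy_iz_i-w_i^2(r_iz_i-\lambda_iy_i)^2\big\}.\tag{A8}$$
Off $J$ we have $\lambda_i^2r_i^2=\{1+o(1)\}\phi(u_i)$. By (A7) it follows that
$$\|\lambda\|^2\le\{1+o(1)\}p,\qquad\max_i\lambda_i^2\le\{1+o(1)\}\tau.$$

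*Step 3: the large weights.* Fix $K\ge2$ and $\eta\in(0,1)$ such that $\limsup\tau<(2-\eta)(1-1/K)$. Let $A=\{i:w_i>K\}$, and put $m_i=\lambda_i/r_i$ on $A$. There $1-1/K<\lambda_ir_i<1$, and so
$$0<m_i\le2-\eta,\qquad m_i\le2\lambda_i^2,\qquad1/m_i\le2r_i^2.\tag{A9}$$
Write $\Sigma_1=\sum_Am_i$ and $\Sigma_2=\sum_A1/m_i$. Since $|A|\le Cp$, (A1) gives $\Sigma_1\le C\tau\log n$. Hölder's inequality gives $\Sigma_2\le C|A|^{1-2/q}n^{2/q}$. From $|A|^2\le\Sigma_1\Sigma_2$ we deduce
$$|A|\le Cn^{2/(q+2)}\log n,\qquad\Sigma_2\le Cn^{4/(q+2)}\log n.$$

Let $\Delta=h^{-1}H_{AA}-I$, and let $\mu$ be its largest absolute entry. Condition 3′, applied to sets of size at most two, gives $\mu^2\le Cp^{-1}\log n$. Because $q>6$,
$$\mu^2\Sigma_1\Sigma_2\le Cn^{4/(q+2)-1/2}\log^3n\to0.\tag{A10}$$
In particular $|A|\mu\to0$. Thus $\|\Delta\|\to0$, and (A3) holds for this $A$.

*Step 4: a test vector.* Given a nonzero $y\in V$, choose $z\in V$ with $z^\perp=y^\perp$ and $z_i=m_iy_i$ on $A$. The squared terms in (A8) then vanish on $A$. Put
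$$Q=\sum_Am_iy_i^2,\qquad\Theta=\|y^\perp\|^2+Q/h>0.$$
By (A3) and (A9),
$$\|z\|^2\le\{2-\eta+o(1)\}\Theta,\qquad\|y\|^2\le CD^2\Theta.$$

Let $x=(I+\Delta)^{-1}y_A$. Then
$$z^\top y=\|y^\perp\|^2+h^{-1}z_A^\top x=\Theta-h^{-1}z_A^\top\Delta x.$$
We have $\|z_A\|_1\le(\Sigma_1Q)^{1/2}$. Since $|A|\mu\to0$, we also have $\|x\|_1\le2\|y_A\|_1\le2(\Sigma_2Q)^{1/2}$. So (A10) gives $|z_A^\top\Delta x|=o(Q)$, and $z^\top y=\{1+o(1)\}\Theta$.

On $A$ we have $u_iy_iz_i\ge0$. Off $A$ we have $u_i^2\le C\phi(u_i)$. Therefore
$$\sum_iw_iy_iz_i\ge z^\top y-Cp^{1/2}\|y\|_4\|z\|_4\ge z^\top y-Cn^{-1/4}D\Theta=\{1-o(1)\}\Theta.$$
Finally, $w_i\le K$ off $A$ and $w_i\le1+\delta$ off $J$. By (A7) and (A2),
$$\sum_{i\notin A}w_i^2r_i^2z_i^2\le\{1+o(1)\}\|z\|^2,\qquad\sum_{i\notin A}w_i^2\lambda_i^2y_i^2\le Cn^{-1}pD^2\Theta=o(\Theta).$$
Substituting in (A8) gives $\frac12\nabla^2l_n[y,y]\ge\{\eta-o(1)\}\Theta>0$.

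Every point of $\mathcal C_n$ therefore has a ball around it on which $l_n$ is convex, and the intersection of $\mathcal C_n$ with that ball is convex. A closed, connected, locally convex subset of a Euclidean space is convex (Tietze, 1928; Nakajima, 1928). This completes the proof. ∎

### Proof of Theorem 3: nonconvexity

Fix $\tau_0$ with $2<\tau_0<\liminf\tau$. We first construct a nonconvex level set in two variables, and then embed copies of it in $\mathcal C_n$.

On the open set where $a>0$, $d=a-y$ and $yd>1$,
$$f=\frac{2yd-1}{d^2},\qquad f_y=\frac{2(ad-1)}{d^3},\qquad f_{yy}=\frac{4ad-6}{d^4},\qquad ad=yd+d^2.$$
Taking $yd$ slightly above $1$ and $d^2$ slightly below $1/2$, we find a point $(a_0,y_0)$ at which $f<\tau_0$ and $f_{yy}<0$. Fix an integer $m$ larger than the value of $f_y^2/|f_{yy}|$ there.

When $yd=2$, we have $f=3/d^2$, $f_{yy}>0$ and $f_y^2/f_{yy}\ge1$. Choose such a point $(a_1,y_1)$ with $d$ so large that
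$$F_0=f(a_0,y_0)+mf(a_1,y_1)<\tau_0.$$
Consider the function $(y,y')\mapsto f(a_0,y)+mf(a_1,y')$ along the tangent line to its level curve at $(y_0,y_1)$. With $y$ as the parameter, its first derivative at that point is zero. Its second derivative is at most $f_{yy}(a_0,y_0)+f_y(a_0,y_0)^2/m<0$.

Hence there are $\eta>0$ and two points $(y_0^\pm,y_1^\pm)$, with midpoint $(y_0,y_1)$, at which the function is at most $F_0-2\eta$. We take them close enough that both coordinates stay in the branch $yd>1$.

Let $N=\lfloor\tau/\tau_0\rfloor\ge\tau/(2\tau_0)$, and fix a sufficiently small $\eta'>0$. Because $\tau=o(n)$ and $|\epsilon_1|$ has full support, with probability tending to one we can select distinct indices as follows:

- $N$ indices with $|\epsilon_i|$ within $\eta'$ of $a_0$;
- $mN$ indices with $|\epsilon_i|$ within $\eta'$ of $a_1$;
- one index $j$ with $|\epsilon_j|\le1$, so that $f(\epsilon_j,y)=y^2$ for all $y$.

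They form a set $A$ with $|A|\le C\tau\le p\delta$. Define $z^\pm\in\mathbb R^A$ to have entries $\operatorname{sgn}(\epsilon_i)y_0^\pm$, $\operatorname{sgn}(\epsilon_i)y_1^\pm$ and $(\tau-NF_0+N\eta)^{1/2}$ on the three groups, respectively. Let $z^0=(z^++z^-)/2$. By continuity and the identity $f(-a,-y)=f(a,y)$,
$$\sum_Af(\epsilon_i,z_i^\pm)\le\tau-N\eta/2,\qquad\sum_Af(\epsilon_i,z_i^0)\ge\tau+N\eta/2.\tag{A11}$$

For each sign, take the minimizers $(t_i,s_i)$ in Lemma 2(i). The $t_i$ are bounded away from zero on $A\setminus\{j\}$, and $t_j=0$. Put $t=0$ off $A$, and apply Proposition 3 with $b_A=s$ and $b^\perp=0$. Since $\|z^\pm\|^2\le C\tau$, (3.2) and (A3) give points $v^\pm\in\mathcal C_n$ with
$$h\|v^\pm\|^2\le C\tau,\qquad\|v_A^\pm-z^\pm\|=o(\tau^{1/2}).$$

Suppose that their midpoint belongs to $\mathcal C_n$. Apply Proposition 2 to it, using the union of $A$ and the support of the resulting $t$, which is a small set. By (3.2), (A3) and Lemma 2(i),
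$$\|\psi_A-z^0\|=o(\tau^{1/2}),\qquad\sum_Af(\epsilon_i,\psi_i)\le\sum_A(2t_i+b_i^2)\le\tau+o(\tau).$$
Lemma 2(iii) now gives $\sum_Af(\epsilon_i,z_i^0)\le\tau+o(\tau)$, which contradicts (A11). Hence $\mathcal C_n$ is not convex. ∎
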